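# Minimum IPM estimators on submanifolds: exact rates below the critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator that minimizes an Integral Probability Metric (IPM) to the raw empirical measure, among measures with a $\beta$-smooth density on an unknown $d$-dimensional submanifold. Discriminators of smoothness $d/2$ make it minimax optimal, and a smoothness $\eta<d/2$ was expected to give only the rate $n^{-\eta/d}$. We show that smoothness does not determine the rate. For the wavelet unit ball of the Besov space $\mathcal B^\eta_{\infty,q}$ with $\eta,q>1$, we find the exact worst-case rate. It is minimax if and only if $q(\eta-1)\ge d/2-1$. Hence Hölder discriminators of any order $\eta>1$ are optimal in their wavelet norm, and enlarging the discriminator class can improve the estimator polynomially. For $1$-Lipschitz discriminators and $d\ge6$, the exact worst-case rate is $n^{-\frac{\beta+1}{2\beta+d}}\vee n^{-\frac{\beta+2}{2d}}\vee n^{-\frac2d}$. All rates hold up to logarithmic factors.

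**Keywords:** integral probability metrics, minimum distance estimation, manifold data, Wasserstein GAN, minimax rate.

## 1 Introduction

Adversarial methods compare a generative model with the data through a class $\mathcal D$ of discriminators. This class defines the IPM $d_{\mathcal D}(\mu,\nu)=\sup_{f\in\mathcal D}\int f\,d(\mu-\nu)$. Given a model $\mathcal G$ and the empirical measure $\mu_n$ of an i.i.d. sample of law $\mu^\star\in\mathcal G$, the associated estimator is
$$\hat\mu\in\operatorname*{arg\,min}_{\mu\in\mathcal G}d_{\mathcal D}(\mu,\mu_n).\tag{1}$$
For $\mathcal D=\mathrm{Lip}_1$, this is the ideal Wasserstein GAN (Arjovsky et al., 2017), also called the minimum Kantorovich estimator (Bassetti et al., 2006).

The usual analysis of (1), as in Schreuder et al. (2021), rests on the bound
$$d_{\mathcal D}(\hat\mu,\mu^\star)\le2\,d_{\mathcal D}(\mu_n,\mu^\star).\tag{2}$$
For $d$-dimensional data and discriminators of smoothness $\eta<d/2$, the right side is of order $n^{-\eta/d}$, however smooth $\mu^\star$ is. Optimal rates have therefore been obtained by regularizing $\mu_n$ (Uppal et al., 2019; Liang, 2021; Divol, 2022; Tang and Yang, 2023) or by tailoring $\mathcal D$ to $n$ (Stéphanovitch et al., 2024). Stéphanovitch (2024) proved that neither is needed when $\mathcal D$ is the Hölder ball of order $d/2$. In his Section 4.2, he attributes this to a regularizing effect of very smooth discriminators, and expects only $n^{-\eta/d}$ below the order $d/2$.

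We determine what happens below that order. The Besov balls $\mathcal B^\eta_{\infty,q}$ increase with $q$, and their IPMs agree up to logarithmic factors, so (2) cannot tell them apart. Yet their estimators converge at polynomially different rates. The largest ball gives the best rate, which is minimax as soon as $\eta>1$.

The Wasserstein distance sits at the endpoint $\eta=1$ and needs different tools. Bernton et al. (2019) leave its multivariate rate open and suggest a bias of order $n^{-1/d}$. Stanczuk et al. (2021) argue that an accurately computed Wasserstein loss is harmful. We prove that the error is polynomially smaller than $n^{-1/d}$, but that it saturates at $n^{-2/d}$. The proof uses ideas from quantitative stochastic homogenization (Gloria and Otto, 2011). For random matching with strictly convex costs, related tools appear in Goldman et al. (2021), Goldman et al. (2026) and Feng (2026).

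Section 2 gives the setting and the results. Section 3 walks through the upper bounds, and Section 4 applies them to the Wasserstein GAN. Section 5 builds the examples that give the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries and main results

### 2.1 Setting

Fix integers $p>d\ge3$, a real $\beta\ge1$, and a constant $K$ large enough in terms of $p,d,\beta$. We use the model of Stéphanovitch (2024).

**Definition.** $\mathcal F$ is the set of probability measures with a density $f$ on a closed $d$-dimensional submanifold $\mathcal M\subset B(0,K)\subset\mathbb R^p$, such that:

- for each $x\in\mathcal M$, the projection of $\mathcal M\cap B(x,K^{-1})$ on the tangent space $\mathcal T_x\mathcal M$ is a diffeomorphism whose inverse has $C^{\beta+1}$ norm at most $K$;
- $f\ge K^{-1}$ and $\|f\|_{C^\beta}\le K$.

Write $d_\gamma$ for the IPM of the unit Hölder ball of order $\gamma$ on $\mathbb R^p$. On $\mathcal F$, $d_1$ is equivalent to $W_1=d_{\mathrm{Lip}_1}$. We use two earlier results.

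**Interpolation inequality** (Stéphanovitch, 2024). For $\mu,\nu\in\mathcal F$ and $1\le\gamma\le\eta$,
$$d_\gamma(\mu,\nu)\le C\log\big(1+d_\eta(\mu,\nu)^{-1}\big)^{C}d_\eta(\mu,\nu)^{\frac{\beta+\gamma}{\beta+\eta}}.\tag{3}$$

**Minimax lower bound** (Tang and Yang, 2023). For $1\le\gamma<d/2$ and each $n$, there is a finite subset of $\mathcal F$ on which every estimator has maximal $d_\gamma$-risk at least $c\,n^{-\frac{\beta+\gamma}{2\beta+d}}$.

We measure the performance of (1) by
$$R_n(\mathcal D,\gamma)=\sup\ \mathbb E\,d_\gamma(\hat\mu,\mu^\star),$$
where the supremum is over $W_1$-compact models $\mathcal G\subset\mathcal F$, laws $\mu^\star\in\mathcal G$ and measurable minimizers $\hat\mu$. Our upper bounds only use that $\hat\mu\in\mathcal F$ and $d_{\mathcal D}(\hat\mu,\mu_n)\le d_{\mathcal D}(\mu^\star,\mu_n)$. They therefore also cover $\mathcal G=\mathcal F$.

### 2.2 Besov discriminators and additional notations

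Let $\psi_0,\psi_1$ be a scaling function and wavelet of Daubechies (1988), with an even number of vanishing moments, large enough that both are $C^{d+1}$. For $j\ge0$, $w\in\mathbb Z^p$ and $l\in\{0,1\}^p$, with $l\ne0$ unless $j=0$, set $\psi_{jlw}(x)=\prod_i\psi_{l_i}(2^jx_i-w_i)$. The unit ball of $\mathcal B^\eta_{\infty,q}$ is
$$\mathcal B^\eta_q=\Big\{\sum a_{jlw}\psi_{jlw}:\ \big\|\big(2^{j\eta}\sup_{l,w}|a_{jlw}|\big)_j\big\|_{\ell^q}\le1\Big\}.$$
For non-integer $\eta$, $\mathcal B^\eta_\infty$ is the unit ball of an equivalent norm on the Hölder space. With $1/r+1/q=1$,
$$d_{\mathcal B^\eta_q}(\mu,\nu)^r=\sum_j2^{-j\eta r}A_j(\mu-\nu)^r,\qquad A_j(\nu)=\sum_{l,w}\Big|\int\psi_{jlw}\,d\nu\Big|.$$

Throughout, $\varepsilon=n^{-1/d}$ and $n$ is large. Constants $c,C$ depend only on the fixed parameters. We write $A\lesssim B$, or $A=\tilde O(B)$, for $|A|\le C(\log n)^CB$, and $A\approx B$ for $A\lesssim B\lesssim A$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. This property survives polynomially many intersections.

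### 2.3 Main results

**Theorem 1.** *Let $1<\eta<d/2$, $1<q\le\infty$ and $\eta_\star=\min\{d/2,\ 1+q(\eta-1)\}$. For all $\gamma\in[1,\eta]$,*
$$R_n(\mathcal B^\eta_q,\gamma)\approx n^{-\frac{\eta_\star}{d}\cdot\frac{\beta+\gamma}{\beta+\eta_\star}}.$$
*In particular, the rate is minimax if and only if $q(\eta-1)\ge d/2-1$.*

Combining (2) and (3) gives this formula with $\eta$ in place of $\eta_\star$. That prediction is correct only in the limit $q\downarrow1$. For $q=\infty$, a single class of any order $\eta>1$, independent of $n$, gives the minimax Wasserstein rate for every $\beta$.

**Theorem 2.** *Let $d\ge6$. Then*
$$R_n(\mathrm{Lip}_1,1)\approx\delta_n:=n^{-\frac{\beta+1}{2\beta+d}}\vee n^{-\frac{\beta+2}{2d}}\vee n^{-\frac2d}.$$
*In particular, the rate is minimax if and only if $d/2-2\le\beta\le d/(d-4)$.*

The second term comes from overfitting at the scale $\varepsilon$. The third is a geometric bias, present for every model that contains a sphere and has a free scale parameter (Proposition 6).

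## 3 Walk-through of the upper bounds

### 3.1 Besov discriminators

The loss is a sum over scales, so noise at fine scales cannot hide an error at coarse scales. The argument resembles the cone inequality for the Lasso (Bickel et al., 2009), and is closed by (3).

**Proof of the upper bound in Theorem 1.** Put $S_j=A_j(\hat\mu-\mu^\star)$, $N_j=A_j(\mu_n-\mu^\star)$ and $\delta=W_1(\hat\mu,\mu^\star)$. A sum $\sum_{l,w}\pm\psi_{jlw}$ is bounded by $C$ and is $C2^j$-Lipschitz. Hence $S_j,N_j\le C$ and $S_j\le C2^j\delta$.

At most $C2^{jd}$ wavelets of level $j$ meet the support of $\mu^\star$. By Cauchy–Schwarz, $\mathbb EN_j\le C(2^j\varepsilon)^{d/2}$. By McDiarmid's inequality, $N_j-\mathbb EN_j$ is sub-Gaussian at scale $Cn^{-1/2}$. So w.o.p., for all $j$,
$$N_j\lesssim1\wedge(2^j\varepsilon)^{d/2}\le(2^j\varepsilon)^{\eta_\star}.\tag{4}$$

Minimality of $\hat\mu$ gives $\sum_j2^{-j\eta r}(|S_j-N_j|^r-N_j^r)\le0$. Distinguishing $S\ge4N$ from $S<4N$, one checks that
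$$|S-N|^r-N^r\ge(S/4)^r-(r+1)N^{r-1}(S\wedge4N).$$
Therefore
$$d_{\mathcal B^\eta_q}(\hat\mu,\mu^\star)^r\le C\sum_j2^{-j\eta r}N_j^{r-1}\big(2^j\delta\wedge N_j\big).$$

Let $h=\varepsilon^{\eta_\star/(\beta+\eta_\star)}$ and $s=2^{-j}$, so that (4) reads $N_j\lesssim h^\beta(h/s)^{\eta_\star}$.

- If $s\ge h$, the term is $\lesssim h^{(\beta+\eta)r}$, because $\eta_\star\ge\eta$.
- If $\varepsilon\le s<h$, it is $\lesssim\delta h^{(\beta+\eta)r-\beta-1}$, because $\eta_\star(r-1)\le\eta r-1$.
- The terms with $s<\varepsilon$ sum to at most $C\delta\varepsilon^{\eta r-1}$, which obeys the same bound.

The wavelet expansion of a Hölder function gives $d_\eta(\hat\mu,\mu^\star)\le C\sum_j2^{-j\eta}S_j\lesssim d_{\mathcal B^\eta_q}(\hat\mu,\mu^\star)+n^{-1}$. By (3), the ratio $x=d_\eta(\hat\mu,\mu^\star)/h^{\beta+\eta}$ thus satisfies
$$x^r\lesssim1+\delta/h^{\beta+1}\lesssim1+x^{\frac{\beta+1}{\beta+\eta}}.$$
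Since $\eta>1$, this forces $x\lesssim1$. Applying (3) again gives $d_\gamma(\hat\mu,\mu^\star)\lesssim h^{\beta+\gamma}$ w.o.p. The loss is bounded, so the same holds in expectation. ∎

### 3.2 Proof outline for Lipschitz discriminators

In $W_1$, all scales share one constraint. We show that the best discriminator has amplitude about $\varepsilon$, and that tilting it by a slope $t$ costs only about $\varepsilon t^2$. Assume $d\ge6$.

#### 3.2.1 The flat problem

**Proposition 3.** *Let $X_1,\dots,X_N$ be i.i.d. uniform on the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, with $L^d=N$. There is a unique $1$-Lipschitz function $u$ of mean zero maximizing $\int u-\sum_ju(X_j)$. Let $s\ge1$, and let $\rho$ be a fixed function with $|\rho|\le1$ that vanishes outside a set of volume $s^d$. Then, with $N$ in the role of $n$, w.o.p.*
$$\|u\|_\infty\lesssim1,\qquad\Big|\int u\rho\Big|\lesssim s^{2+d/2}.$$

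The proof is in Appendix A.

#### 3.2.2 Gluing flat solutions on the manifold

Dilate space by $1/\varepsilon$. Let $\mathsf M$ be the dilated support of $\mu^\star$, and let $\mathsf m$ be $n$ times the dilated measure. We call the dilated sample points *sites*. For a function $w$ on the sites, set
$$U_w(x)=\min_{y\text{ site}}\big(|x-y|+w(y)\big),\qquad D(w)=\int U_w\,d\mathsf m-\sum_yw(y).$$
By Kantorovich duality, $\max D=n\varepsilon^{-1}W_1(\mu^\star,\mu_n)$, and the maximum is attained at a $1$-Lipschitz $w^\star$. Put
$$L=\varepsilon^{-1/2},\qquad\kappa=\varepsilon^{(\beta\wedge2)/2},\qquad\text{so that}\quad L^{1-d/2}\le L^{-2}=\varepsilon\le\kappa.$$

**Proposition 4.** *Prescribe polynomially many functions $\rho$ on $\mathsf M$, each bounded by $1$ and supported in a ball of some radius $s\ge1$. There are a random function $w$ on $\mathsf M$ and an event $\Omega$ of overwhelming probability on which:*

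*(a) $\|w\|_\infty\lesssim1$, each unit ball contains $\lesssim1$ sites, and each point of $\mathsf M$ is at distance $\lesssim1$ from a site;*

*(b) $|\int w\rho\,d\mathsf m|\lesssim s^d(s\wedge L)^{2-d/2}$ for each prescribed $\rho$;*

*(c) $U_w-w=e_1+e_2$ with $\|e_1\|_{L^1(\mathsf m)}+\|e_2\|_{L^2(\mathsf m)}^2\lesssim\kappa^2n$.*

*Moreover, $\Xi=(\max D-D(w))/n$ satisfies $\mathbb E[\Xi1_\Omega]\lesssim\kappa^2$.*

The proof is in Appendix B. It uses charts in which $\mathsf m$ is exactly uniform and the metric is conformal up to an error $\kappa$.

#### 3.2.3 Growth of the empirical loss

Tilting $w$ by a potential that separates $\mu$ from $\mu^\star$ gives the following inequality, proved in Appendix C.

**Theorem 5.** *Let $d\ge6$ and $\mu^\star\in\mathcal F$. There is a random variable $E_n\ge0$ with $\mathbb EE_n\lesssim\delta_n^2/\varepsilon$ such that, for all $\mu\in\mathcal F$ simultaneously,*
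$$W_1(\mu,\mu^\star)\wedge\frac{W_1(\mu,\mu^\star)^2}{\varepsilon}\lesssim W_1(\mu,\mu_n)-W_1(\mu^\star,\mu_n)+E_n.$$

## 4 A direct application: the ideal Wasserstein GAN

### 4.1 The estimator

Let $\hat\mu\in\mathcal F$ satisfy $W_1(\hat\mu,\mu_n)\le W_1(\mu^\star,\mu_n)+\Delta$, where $\Delta\ge0$ is deterministic. Theorem 5 gives
$$W_1(\hat\mu,\mu^\star)\lesssim E_n+\Delta+\sqrt{\varepsilon(E_n+\Delta)}.$$
Since $\delta_n\le\varepsilon$, Jensen's inequality yields
$$\mathbb EW_1(\hat\mu,\mu^\star)\lesssim\delta_n+\Delta+\sqrt{\varepsilon\Delta}.$$
The case $\Delta=0$ is the upper bound in Theorem 2. Taking $\Delta>0$ accounts for optimization error, or for a model at distance $\Delta$ from $\mu^\star$.

### 4.2 Discussion

The results have three limits.

- Theorem 2 leaves out the dimensions $3$, $4$ and $5$.
- The rates concern the stated norms. We do not determine the rate for the pointwise Hölder norm of Stéphanovitch (2024).
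- The lower bounds are worst-case over $\mathcal G$, so a particular model may do better. Proposition 6 shows, however, that large natural models do not escape the term $n^{-2/d}$.

## 5 Examples giving the lower bounds

Whenever the claimed rate is the minimax one, the lower bound is that of Tang and Yang. We treat the remaining cases.

### 5.1 A manifold in resonance with the wavelet grid

Assume $\eta_\star<d/2$, so that $1<r<\infty$, and take $h$ as in Section 3.1. Then
$$h^{\beta+1}\ll\varepsilon\ll h,\qquad\varepsilon^{\eta r-1}h^{\beta+1}=h^{(\beta+\eta)r}.\tag{5}$$
It suffices to show that every sequence of sample sizes has a subsequence along which $R_n\ge ch^{\beta+\gamma}$ for some $c>0$.

#### 5.1.1 Definition of the measures

Fix $\iota>0$, chosen below. Pick $J\in\mathbb N$ and $f_0\in(8^{-d},4^{-d}]$ with $nf_02^{-Jd}=\iota$. Then $\bar\varepsilon=2^{-J}$ is of order $\varepsilon$.

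Start from a smooth probability measure on a smooth closed hypersurface of $\mathbb R^{d+1}\subset\mathbb R^p$. Choose it so that, within distance $1$ of $[0,1]^d\times\{0\}$, it is $f_0$ times Lebesgue measure on $\mathbb R^d\times\{0\}$. For a nonzero smooth $\chi\ge0$ supported in $[0,1]^d$, put
$$g(y)=a\chi(y)\cos(2\pi ky_1/h+\theta),\qquad a=a_0h^{\beta+1}.$$
Move each point $(y,0)$ of the flat piece to $(y,\pm g(y))$, then apply the shear $x_{d+1}\mapsto x_{d+1}+\bar\varepsilon x_1/h$. Call the resulting measures $\mu_\pm$. The constants $k>0$ and $\theta$ are chosen below, and then $a_0$ is taken small, so that $\mu_\pm\in\mathcal F$.

Let $\tilde\chi$ be smooth, compactly supported and equal to the identity near $0$. Testing against
$$h^\gamma\tilde\chi\big((x_{d+1}-\bar\varepsilon x_1/h)/h\big)\,g(x_1,\dots,x_d)/a$$
gives $d_\gamma(\mu_+,\mu_-)\ge ca_0h^{\beta+\gamma}$. We take $\mathcal G=\{\mu_-,\mu_+\}$ and $\mu^\star=\mu_-$, and show that (1) selects $\mu_+$.

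Put $S_j=A_j(\mu_+-\mu_-)\le Ca2^j$. When $2^jh\le1$, each coefficient has the form $\int\Psi(y,y_1/h)\,dy$. Here $\Psi$ changes sign under a half-period shift of its second variable, and its $y$-derivatives of order $m\le d$ are $O(a2^{j(1+m)})$. Integrating by parts gives $S_j\le Ca2^j(2^jh)^d$. Hence
$$\sum_j2^{-j\eta r}S_j^r\le C_k\,a_0^r\,h^{(\beta+\eta)r}.\tag{6}$$

#### 5.1.2 Linearization near the scale $\varepsilon$

Fix $i\in\mathbb Z$ and let $j=J+i$. Split $l=(l',l'')$ and $w=(w',w'')$ after the first $d$ coordinates. Set $u=2^{-j}w_1/h$ and
$$b(v)=\psi_{l_{d+1}}(v-w_{d+1})\prod_{m>d+1}\psi_{l_m}(-w_m).$$
Uniformly over the wavelets that meet the perturbed piece,
$$t_{lw}:=\int\psi_{jlw}\,d(\mu_+-\mu_-)=2f_0a2^{j(1-d)}\Big[\chi(2^{-j}w')\cos(2\pi ku+\theta)\,b'(2^iu)1_{l'=0}+o(1)\Big],$$
$$c_{lw}:=\int\psi_{jlw}\,d(\mu_--\mu_n)=n^{-1}\Big[b(2^iu)\big(\iota2^{-id}1_{l'=0}-Y\big)+o_P(1)\Big].$$
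Here $Y$ converges in law to $Y_{i,l'}$, the sum of $\prod_{m\le d}\psi_{l_m}$ over a Poisson process of intensity $\iota2^{-id}$ on $\mathbb R^d$.

The atoms of $Y_{i,0}$ lie in a countable set independent of the intensity. We can therefore fix $\iota$ so that $\mathbb P(Y_{i,0}=\iota2^{-id})=0$ for all $i$. Put $\tau_i=\mathbb E\operatorname{sign}(\iota2^{-id}-Y_{i,0})$, which tends to $1$ as $i\to+\infty$.

By (5), $nt_{lw}\to0$. So if $l'=0$ and $b(2^iu)$ stays away from zero,
$$\mathbb E\big(|c_{lw}+t_{lw}|-|c_{lw}|\big)=t_{lw}\big(\tau_i\operatorname{sign}b(2^iu)+o(1)\big).$$
The other values of $u$ are negligible, because $b'=0$ almost everywhere on $\{b=0\}$. Let $B=\sum_{l''\ne0,\,w''}|b|$, a $1$-periodic Lipschitz function, and write $\langle\cdot\rangle$ for the mean over $u\in\mathbb R$. Riemann summation gives
$$A_j(\mu_+-\mu_n)-N_j=2f_0\Big(\int\chi\Big)\frac a{\bar\varepsilon}\Big[2^i\tau_i\big\langle B'(2^iu)\cos(2\pi ku+\theta)\big\rangle+o_P(1)\Big].$$
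We used that the left side has variance $O((a/\bar\varepsilon)^2/n)$, by bounded differences.

Along a subsequence, $N_{J+i}\to\alpha_i$ in probability for every $i$. The limits do not depend on $k,\theta,a_0$, since $a\ll\varepsilon$. They satisfy $\alpha_i\le C(1\wedge2^{id/2})$, and the coefficients with $l'\ne0$, $l''=0$ show that $\alpha_i>0$. Set
$$\lambda_i=r2^{-i(\eta r-1)}\alpha_i^{r-1}\tau_i,\qquad\Phi(u)=\sum_{i\in\mathbb Z}\lambda_iB'(2^iu).$$
The sequence $(\lambda_i)$ is nonzero. It decays exponentially in both directions, since $0<\eta r-1<(r-1)d/2$.

For large $|i|$ we use $|A_j(\mu_+-\mu_n)^r-N_j^r|\le C(N_j^{r-1}S_j+S_j^r)$, the moment bounds of Section 3.1, and (6). The $r$-th power of the loss of $\mu_+$ minus that of $\mu_-$ is then at most
$$2f_0\Big(\int\chi\Big)a\,\bar\varepsilon^{\,\eta r-1}\Big[\big\langle\Phi(u)\cos(2\pi ku+\theta)\big\rangle+o_P(1)\Big]+C_k\,a_0^r\,h^{(\beta+\eta)r}.\tag{7}$$

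#### 5.1.3 Choice of the frequency

We first show that $B$ is not constant. It has the form $c_0\sum_w|\psi_0(\cdot-w)|+c_1\sum_w|\psi_1(\cdot-w)|$, with $c_0\ge0$ and $c_1>0$.

Suppose $B\equiv c$, and let $I$ be an interval between consecutive points of $\frac12\mathbb Z$. On some subinterval all the signs are constant, so a signed version $P$ of the sum equals $c$ there. The function $P-c$ is a combination of the functions $\psi_0(2\cdot-m)$. Those that do not vanish on $I$ are linearly independent on every subinterval (Lemarié and Malgouyres, 1991). Hence $P=c=B$ on $I$, and $\psi_1$ does not change sign on $I$.

Now, by the refinement equation, halving the distance to an end of the support of $\psi_1$ multiplies $\psi_1$ by the corresponding extreme refinement coefficient, when this distance is small. With $N$ vanishing moments, the squared modulus of the filter is $\cos^{2N}(\xi/2)P_N(\sin^2(\xi/2))$, where $P_N$ has degree $N-1$ and positive coefficients. So the product of the two extreme coefficients has sign $(-1)^{N-1}=-1$. Thus $\psi_1$ changes sign infinitely often near one end, a contradiction.

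There is therefore an odd $k_0>0$ such that the sequence $(\widehat{B'}(k_02^m))_{m\in\mathbb Z}$, set to zero for $m<0$, is a nonzero element of $\ell^2$. The coefficients of $\Phi$ at the frequencies $k_02^m$ are its convolution with $(\lambda_i)$. This convolution is nonzero, because the Fourier series of $(\lambda_i)$ is analytic and not identically zero.

We can thus choose $k,\theta$ so that the mean in (7) is negative. By (5) and $r>1$, the expression (7) is negative for small $a_0$, with probability tending to one. This completes the proof of Theorem 1. ∎

### 5.2 Spheres and the Wasserstein distance

Let $\varrho(x)$ be the distance from $x$ to the sample. Every $\mu\in\mathcal F$ satisfies $\mu(\varrho\le t)\le Cnt^d$. Hence
$$W_1(\mu,\mu_n)\ge c_0\varepsilon,\qquad\int\varrho^{-1}d\mu\le C/\varepsilon.$$

Let $\mu^\star$ be uniform on the unit $d$-sphere, and write $\mu^\delta$ for the image of $\mu$ under $x\mapsto(1-\delta)x$. Unit vectors satisfy $|(1-\delta)x-y|^2=(1-\delta)|x-y|^2+\delta^2$. So for $\mu\in\mathcal F$ carried by the sphere and $\delta\le1/2$,
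$$W_1(\mu^\delta,\mu_n)\le(1-\delta/2)W_1(\mu,\mu_n)+C\delta^2/\varepsilon,\qquad W_1(\mu^\delta,\mu^\star)\ge\delta.\tag{8}$$

*Shrinkage.* Take $\mu=\mu^\star$ and $\delta=c\varepsilon^2$ with $c$ small. By (8), $\mu^\delta$ has a strictly smaller loss than $\mu^\star$. Thus $R_n\ge cn^{-2/d}$.

*Overfitting.* This example is in the spirit of Birgé and Massart (1993). Spread each sample point into a smooth bump of radius $c_0\varepsilon/2$ on the sphere, and call the result $\tilde\mu_n$. With probability tending to one, every ball of radius $2\varepsilon$ holds at most $\log n$ sample points. The density of $\tilde\mu_n$ then has $C^\beta$ norm at most $C\varepsilon^{-\beta}\log n$.

Put $\mu=(1-t)\mu^\star+t\tilde\mu_n$ with $t=\varepsilon^\beta/\log^2n$. Then $\mu\in\mathcal F$, and convexity gives $W_1(\mu,\mu_n)\le W_1(\mu^\star,\mu_n)-c_0t\varepsilon/2$. By (8), $\mu^\delta$ still beats $\mu^\star$ for $\delta=\varepsilon^{1+\beta/2}/\log^2n$. Let $\mathcal G$ consist of $\mu^\star$ and of these measures $\mu^\delta$, over all $n$-point configurations that satisfy the $C^\beta$ bound. We get $R_n\gtrsim n^{-(\beta+2)/(2d)}$. This completes the proof of Theorem 2. ∎

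The shrinkage does not depend on a special choice of model.

**Proposition 6.** *Let $\mathcal G\subset\mathcal F$ contain the uniform law $\mu^\star$ on the unit sphere. Suppose that whenever $\mu\in\mathcal G$ has second moment in $(1/2,2)$, we have $\mu^\delta\in\mathcal G$ for all small $\delta>0$. Then, with probability tending to one, every minimizer of $W_1(\cdot,\mu_n)$ over $\mathcal G$ satisfies $W_1(\hat\mu,\mu^\star)\ge cn^{-2/d}/\log^2n$.*

The class $\mathcal F$ itself has this property once its dilates are added, at the price of a larger $K$.

**Proof.** We may assume that the second moment of $\hat\mu$ is in $(1/2,2)$, as otherwise the error is at least $c$. Let $\pi$ be an optimal plan between $\hat\mu$ and $\mu_n$, and put $G(x)=1-|x|^2$. The derivative of $\int|(1-\delta)x-y|\,d\pi$ at $\delta=0$ is nonnegative. Since $|y|=1$, this gives
$$c_0\varepsilon\le\int|x-y|\,d\pi\le\int\frac{G(x)}{|x-y|}\,d\pi\le\int\frac{|G|}{\varrho}\,d\hat\mu.$$
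Cover the support of $\hat\mu$ by balls $B$ of radius $t\le\varepsilon$ centered on it, with bounded overlap. On each of them, $G$ is within $Ct^2$ of an affine function of the tangent coordinates. Therefore, on the support,
$$\sup_B|G|\le C\Big(t^{-d}\int_B|G|\,d\hat\mu+t^2\Big),\qquad\int_B\varrho^{-1}d\hat\mu\le Ct^{d-1}\log n.$$
As $\int|G|\,d\hat\mu\le CW_1(\hat\mu,\mu^\star)$, summing gives $\varepsilon\le C\log n\,(W_1(\hat\mu,\mu^\star)/t+t)$. Take $t=c\varepsilon/\log n$. ∎

## Appendix A. Proof of the flat estimate (Proposition 3)

Lift all objects periodically to $\mathbb R^d$, and call the lifted points sites. Integrals without a domain are over $\mathbb T$. Let $m$ be the largest number of sites in a unit ball. Let $b_j$ be the minimum of $1$ and the distance from $X_j$ to the other sites.

For a maximizer $u$, put $\Lambda=1+\operatorname{osc}u$ and
$$\sigma(x,y)=|x-y|+u(y)-u(x)\ge0.$$
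The cell $V_j=\{\sigma(\cdot,X_j)=0\}$ is star-shaped about $X_j$ and lies in $B(X_j,\Lambda)$. Distinct cells overlap in null sets. By Kantorovich duality, the cells tile space and have volume $1$. Let $T$ map each cell to its site.

### A.1 Two deterministic estimates

**Lemma 7.** *If $u+\zeta$ is $1$-Lipschitz, then $e=\zeta\circ T-\zeta\ge0$, and $\zeta=\mathrm{const}+\zeta_1+\zeta_2$ with*
$$\|\zeta_1\|_{2d/(d-2)}^2+\|\zeta_2\|_2^2\le Cm\int e.$$

A second maximizer would have $\int e=0$, so the lemma gives uniqueness.

**Proof.** Put $u'=u+\zeta$. Then $e(x)=u'(Tx)+|x-Tx|-u'(x)\ge0$. Almost everywhere $\nabla u(x)=(x-Tx)/|x-Tx|$. Hence, for every $v\in\mathbb R^d$,
$$u'(x+v)\le u'(Tx)+|x+v-Tx|\le u'(x)+e(x)+v\cdot\nabla u(x)+\frac{|v|^2}{2|x-Tx|}.$$
Convolve with an even nonnegative mollifier $k_t$ of radius $t\le1$. We have $|\nabla^2(k_t*u')|\le C/t$ and $k_t*|\mathrm{id}-T|^{-1}\le Cm/t$. Thus
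$$v\cdot\nabla(k_t*\zeta)\le k_t*e+Cm|v|^2/t.$$
Optimizing in $v$ and integrating gives $t\|\nabla(k_t*\zeta)\|_2^2\le Cm\int e$.

Note that $\hat k_t(\xi)\ge1/2$ for $|\xi|\le1/t$. Taking $t=1$, Sobolev's inequality controls the part $\zeta_1$ with frequencies $0<|\xi|\le1$. The part with $1/(2t)<|\xi|\le1/t$ has squared $L^2$ norm at most $Cmt\int e$. Summing over dyadic $t$ controls the remainder $\zeta_2$. ∎

**Lemma 8.** *Let $\mathsf c=Cm\Lambda^{19/5}$. For every $j$ and $t>0$,*
$$\big|\{x\in V_j:\ \sigma(x,y)\le t\text{ for some site }y\ne X_j\}\big|\le\mathsf c\,b_j^{-2}\,t.$$

**Proof.** We may assume $t\le1$. Only sites with $|y-X_j|\le2\Lambda$ then matter. For a direction $\theta$, let $R(\theta)\le\Lambda$ be the length of the ray of $V_j$. Let $Y(\theta)$ be the smallest distance from these sites to the line carrying the ray.

Along the ray, $\sigma(\cdot,y)$ has derivative $\cos\alpha-1\le-Y(\theta)^2/(18\Lambda^2)$, where $\alpha$ is the angle between $\theta$ and $x-y$. It is nonnegative at the end of the ray. So the volume in question is at most $18\Lambda^2t\int R^{d-1}Y^{-2}d\theta$.

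We have
$$|\{Y\le z\}|\le Cz^{d-1}\sum_y|y-X_j|^{1-d}\le Cm\Lambda(z/b_j)^{d-1}.$$
Hence $\int_AY^{-2}\le C(m\Lambda)^{\frac2{d-1}}b_j^{-2}|A|^{1-\frac2{d-1}}$ for every set $A$ of directions. Also $|\{R>z\}|\le Cz^{-d}$, since $|V_j|=1$. Integrating over the level sets of $R$ gives
$$\int R^{d-1}Y^{-2}d\theta\le C(m\Lambda)^{\frac2{d-1}}b_j^{-2}\int_0^\Lambda z^{\frac2{d-1}}dz.$$
The total power of $\Lambda$ is $3+4/(d-1)\le19/5$. ∎

### A.2 Response to a small source

Put $a=2d/(d+2)$, $\tau=N^{-4}$ and $\rho_0=\rho-N^{-1}\int\rho$. Let $F(t)$ be the transport cost between $(1+t\rho_0)\,dx$ and $\sum_j\delta_{X_j}$, and let $Z=(F(\tau)-F(0))/\tau$. This is a symmetric Lipschitz function of the $X_j$, with $|\nabla_jZ|\le2N^4$.

**Lemma 9.** *We have $|Z-\int u\rho|\le1$, and almost everywhere*
$$H:=\big\|(b_j|\nabla_jZ|)_j\big\|_{\ell^a}\le Cm\log N\;\Lambda^{19/10}s^{2+d/2}.$$

**Proof.** We adapt the truncation method of Boccardo and Gallouët (1989). Let $u',T',V_j'$ solve the perturbed problem. Put $v=u'-u$, normalized so that $0$ is a median of the values $v(X_j)$. Both potentials are $1$-Lipschitz, so
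$$\sigma(x,T'x)=v(x)-v(T'x),\qquad v(T'x)\le v(x)\le v(Tx).$$
For $G$ nondecreasing and $1$-Lipschitz, the mass constraints give
$$\mathcal E(G):=\int\big[G(v(Tx))-G(v(T'x))\big]dx=\tau\int\rho_0\,G(v\circ T')\le M\|G\|_\infty,$$
where $M=2\tau s^d$. The function $u+G(v)$ is $1$-Lipschitz, since its gradient is a convex combination of $\nabla u$ and $\nabla u'$. So Lemma 7 applies to $\zeta=G(v)$, with $\int e\le\mathcal E(G)$.

*Energy.* Take $G=\mathrm{id}$. Since $\int(v-v\circ T')\le\mathcal E$, Lemma 7 gives
$$\mathcal E\le2\tau\int\rho_0v\le C\tau s^{1+d/2}\sqrt{m\mathcal E}.$$
Hence $\mathcal E(\mathrm{id})\le Cm\tau^2s^{d+2}$. By duality, $0\le Z-\int u\rho\le\int\rho_0v\le Cm\tau s^{d+2}\le1$.

*Level sets.* Suppose that $k\ge1$ indices satisfy $v(X_j)\ge t>0$, and take $G(z)=z_+\wedge t$. Then $\zeta\circ T$ equals $t$ on a set of volume $k$, and $0$ on a set of volume at least $k$. So $|\zeta_1+\zeta_2+e|\ge t/2$ on a set of volume $k$. Chebyshev's inequality gives
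$$k\le C(mM/t)^{d/(d-2)}+CmM/t+CM.$$
As $CM\le1/2$, it follows that $t\le CmMk^{-1+2/d}$. Negative values are treated alike. So the $k$-th largest $|v(X_j)|$ is at most $t_k=CmMk^{-1+2/d}$.

*Moving mass.* Put $\omega_j=|V_j\setminus V_j'|$, and let $\mathcal E_j$ be the contribution of $V_j$ to $\mathcal E(G)$. For $G=\mathrm{id}$, Lemma 8 gives $\omega_j\le\mathsf cb_j^{-2}t+\mathcal E_j/t$ for all $t>0$. Hence
$$\|(b_j\omega_j)\|_{\ell^2}\le C\sqrt{m\mathsf c}\;\tau s^{1+d/2}.$$

Next consider the indices of rank in $[k,2k)$, and let $G$ be the truncation to $[-2t_k,2t_k]$. For these indices, the same inequality holds for $t\le t_k$. So $b_j\omega_j\le2\sqrt{\mathsf c\mathcal E_j}+\mathcal E_j/t_k$, with $\sum_j\mathcal E_j\le2Mt_k$. The $\ell^{d/(d-1)}$ norm of this block is at most
$$Ck^{1/2-1/d}\sqrt{\mathsf cMt_k}+2M\le CM\sqrt{m\mathsf c}.$$
There are $O(\log N)$ dyadic blocks. Interpolating between $\ell^{d/(d-1)}$, with weight $2/(d-2)$, and $\ell^2$ gives
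$$\|(b_j\omega_j)\|_{\ell^a}\le C\log N\sqrt{m\mathsf c}\;\tau s^{2+d/2}.$$

*Gradient.* By the envelope theorem, $\nabla_jF$ is the integral of $(X_j-x)/|X_j-x|$ against the unit mass sent to $X_j$. Therefore $\tau|\nabla_jZ|\le2\omega_j+2\tau\int_{V_j}|\rho_0|$. The last integrals have $\ell^a$ norm at most $\|\rho_0\|_a\le2s^{1+d/2}$. ∎

### A.3 Concentration for symmetric functions

The next lemma plays the role of the multiscale inequalities of Duerinckx and Gloria (2017). It combines symmetry with the change of measure behind the Harnack inequality of Wang (1997). Write $\|\cdot\|_Q$ for the $L^Q(\mathbb P)$ norm, with $Q=\log^2N$.

**Lemma 10.** *We have $\|Z-\mathbb EZ\|_Q\lesssim1+\|H\|_Q$.*

**Proof.** Let $P_t$ be the Brownian semigroup on $\mathbb T^N$. Itô's formula and the Burkholder–Davis–Gundy inequality give
$$\|Z-\mathbb EZ\|_Q^2\lesssim\int_0^\infty\big\||\nabla P_tZ|\big\|_Q^2\,dt.$$
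The times $t\le N^{-10}$ contribute $O(1)$ by the Lipschitz bound. The times $t\ge L^2\log^2N$ contribute $O(1)$, because there $|\nabla P_tZ|\le N^Ce^{-ct/L^2}$.

Call a configuration *regular* if, in every ball of radius between $\log N$ and $L/2$, the number of points is between half and twice the volume. By Chernoff's bound this fails with probability at most $e^{-c\log^dN}$. Irregular configurations are therefore negligible in $L^Q$ for any polynomially bounded quantity.

Fix a regular configuration $Y$ and an intermediate time $t$. The heat kernels started from the points of $Y$ sum to $\lesssim(t\wedge1)^{-d/2}$. Since $d>4$, splitting at the distance $\sqrt{t\wedge1}$ gives $P_t(b_k^{-4})(Y)\lesssim(t\wedge1)^{-2}$.

Put $g_j=|\nabla_jZ|$, and suppose $|Y_j-Y_k|\le\sqrt t$. By symmetry, $P_tg_j(Y)$ equals $P_tg_k$ at the configuration with $Y_j$ and $Y_k$ exchanged. This exchange is a shift of length at most $\sqrt{2t}$, so its Gaussian likelihood ratio has a bounded twelfth moment. As $1/a+1/4+1/12\le1$, Hölder's inequality gives, at $Y$,
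$$(P_tg_j)^a\lesssim(t\wedge1)^{-a/2}P_t\big((b_kg_k)^a\big).$$
Take $k=j$ and sum over $j$. Alternatively, average over the $\gtrsim(t\vee1)^{d/2}$ admissible $k$. This gives
$$\sum_j(P_tg_j)^a\lesssim\frac{P_t(H^a)}{(t\wedge1)^{a/2}},\qquad\max_j(P_tg_j)^a\lesssim\frac{P_t(H^a)}{(t\wedge1)^{a/2}(t\vee1)^{d/2}}.$$
Since $(2-a)/a=2/d$, we obtain $|\nabla P_tZ|^2\le\sum_j(P_tg_j)^2\lesssim t^{-1}(P_t(H^a))^{2/a}$. Finally $\|(P_t(H^a))^{1/a}\|_Q\le\|H\|_Q$, and the integral of $1/t$ is $O(\log N)$. ∎

### A.4 Conclusion

Translation invariance and uniqueness give $\mathbb E\int u\rho=0$. Since $m\lesssim1$ on regular configurations, Lemmas 9 and 10 yield
$$\Big\|\int u\rho\Big\|_Q\lesssim s^{2+d/2}\|\Lambda^{19/10}\|_Q.\tag{9}$$
For $s=2^{-i}L\ge1$, tile $\mathbb T$ by cubes of side $s$, and let $Y_s$ be the largest absolute mean of $u$ on a cube. Since $d\ge6$ and $N^{1/Q}\le C$, (9) gives $\|\max_ssY_s\|_Q\lesssim\|\Lambda^{19/10}\|_Q$.

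On the other hand, $\Lambda\le1+2\sqrt d\,s+2Y_s$. Choosing $s$ to be a small multiple of $\Lambda$ shows that $\Lambda^2\le C+C\max_ssY_s$. Hence
$$\|\Lambda^2\|_Q\lesssim\|\Lambda^2\|_Q^{19/20},$$
so $\|\Lambda^2\|_Q\lesssim1$. Both estimates now follow from (9) and Markov's inequality. ∎

## Appendix B. Proof of the gluing estimate (Proposition 4)

Let $f$ be the density of $\mu^\star$, and put $\lambda=f^{-1/d}$. On $\mathsf M$, this function is $C\varepsilon$-Lipschitz. Two points are called *near* if their distance is $\lesssim1$. Integrals are against $\mathsf m$, and $g^\sharp(x)=\int_{B(x,1)}|g|$.

### B.1 Almost conformal charts

**Lemma 11.** *Every point of $\mathsf M$ is the center of a bi-Lipschitz $C^1$ chart $\Theta:[-L/2,L/2]^d\to\mathsf M$ that sends Lebesgue measure to $\mathsf m$ on its image. For each $x$, there is a linear isometry $O_x$ with*
$$\nabla\Theta(x')=\lambda(\Theta x)\,O_x+O(\kappa+\varepsilon|x-x'|).$$

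**Proof.** Work in the original units, with $|y|\le C\sqrt\varepsilon$, and put $\alpha=\beta\wedge2$. Let $\Theta_0$ be the graph chart over the tangent space, scaled so that the pulled-back density is $1$ at the origin. Its metric is a constant multiple of the identity up to $O(|y|^2)$. Its density is $1+b\cdot y+O(|y|^\alpha)$ for some vector $b$.

Let $S(y)=y+2(v\cdot y)y-|y|^2v$ with $v=-b/(2d)$. Then
$$\nabla S^\top\nabla S=(1+4v\cdot y)I+O(|y|^2),\qquad\det\nabla S=1+2d\,v\cdot y+O(|y|^2).$$
So $\Theta_0\circ S$ is $C^2$, and its density $p_1$ is $C^\beta$ with $p_1(0)=1$ and $\nabla p_1(0)=0$. Its metric is scalar up to $O(|y|^2)$. Comparing determinants shows that this metric is $\lambda^2I+O(|y|^\alpha)$.

Finally, the map $S_1(y)=(\int_0^{y_1}p_1(t,y_2,\dots,y_d)\,dt,\ y_2,\dots,y_d)$ has Jacobian $p_1$ and differential $I+O(|y|^\alpha)$. Take $\Theta_0\circ S\circ S_1^{-1}$ and dilate. ∎

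We identify points with their coordinates, and write $|\cdot|_\circ$ for the flat distance of the chart. Differentiating in $y$ shows that, near $x$,
$$y\mapsto|x-y|-\lambda(x)|x-y|_\circ\quad\text{is }\tilde O(\kappa)\text{-Lipschitz}.\tag{10}$$

Let $y\ne y'$ be near and let $I$ be an interval. Along a ray from $y$ at angle $\theta$ to $y'-y$, the function $|x-y'|_\circ-|x-y|_\circ$ decreases at rate $\gtrsim|y-y'|^2\sin^2\theta$, as in Lemma 8. Since $\sin^{-2}\theta$ is integrable on the sphere,
$$\mathsf m\big\{x\text{ near }y:\ |x-y'|_\circ-|x-y|_\circ\in I\big\}\lesssim|I|/|y-y'|^2.\tag{11}$$
By (10), the same bound holds for the true distance when $|I|\ge\kappa|y-y'|$.

### B.2 The local problems

Choose $c$ so that $B(x,10cL)\cap\mathsf M$ lies in the central half of the chart at $x$. Let $(x_a)$ be a maximal $cL/2$-separated subset of $\mathsf M$. Let $(\chi_a)$ be a $C/L$-Lipschitz partition of unity, with $\chi_a$ supported in $B(x_a,cL)$.

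Chart $a$ contains $(1+\xi_a)L^d$ sites. Given their number, they are i.i.d. uniform in the cube. View the cube as a torus, and let $u_a,T_a,\sigma_a$ be the objects of Appendix A, with cells of mass $(1+\xi_a)^{-1}$. Empty charts are omitted from all sums. Define
$$w_a=\lambda u_a,\qquad w=\sum_a\chi_aw_a.$$

Let $\Omega$ be the event on which:

- $|\xi_a|\lesssim L^{-d/2}$ for all $a$, and unit balls contain $\lesssim1$ sites;
- on each component of $\mathsf M$, the number of sites and the mass differ by $\lesssim\sqrt n$;
- Proposition 3 holds in each chart, for the functions $\chi_a\lambda\rho$ and for $\lambda$ times the indicators of the cubes used in Lemma 13.

This event has overwhelming probability, and it implies (a) and (b). We work on $\Omega$ unless stated otherwise. In particular, $T_ax$ is near $x$. By (10), for $y,y'$ near $x$,
$$\big(|x-y|+w_a(y)\big)-\big(|x-y'|+w_a(y')\big)=\lambda(x)\big(\sigma_a(x,y)-\sigma_a(x,y')\big)+\tilde O(\kappa|y-y'|).\tag{12}$$

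**Lemma 12.** *Let $z$ be a function on the sites with oscillation $\lesssim1$ near $x_0$, and let $\Gamma\ge0$. Suppose that, for points $x$ and sites $y$ near $x_0$,*
$$z(T_ax)-z(y)\le C\big(\sigma_a(x,y)+\Gamma(x)\big)+\tilde O(\kappa).$$
*Then for each $R\lesssim1$ there is $R'\lesssim1$ with $(\operatorname{osc}_{B(x_0,R)}z)^2\lesssim\kappa^2+\int_{B(x_0,R')}\Gamma$.*

**Proof.** Let $B$ be a flat ball of radius $\lesssim1$ that contains the cells of the sites in $B(x_0,R)$. On $B$, the function $z\circ T_a$ takes $\lesssim1$ values. These values therefore have a gap of length $g\gtrsim\operatorname{osc}z$, with a whole cell on each side. Let $A\subset B$ be the region below the gap.

For $t\le1$, the layer $\{x\in B\setminus A:\operatorname{dist}(x,A)<t\}$ has volume $\gtrsim t$. This follows from the $L^1$ Poincaré inequality applied to $(1-\operatorname{dist}(\cdot,A)/t)_+$. For $x$ in the layer, some site $y$ below the gap has $\sigma_a(x,y)\le2t$. Take $t$ to be a small multiple of $g\wedge1$. Then either $g\lesssim\kappa$, or $\Gamma\ge g/C$ on the layer. ∎

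### B.3 Agreement on overlaps

For $|x_a-x_b|\le4cL$, set
$$z_{ab}=w_b-w_a,\qquad\Delta_{ab}(x)=|T_ax-T_bx|,\qquad\Gamma_{ab}(x)=\sigma_a(x,T_bx)+\sigma_b(x,T_ax).$$

**Lemma 13.** *With integrals and sums over $B(x_a,3cL)$,*
$$\int\Gamma_{ab}+\int(\Delta_{ab}^\sharp)^2+L^{-2}\sum_{y\text{ site}}z_{ab}(y)^2\lesssim\kappa^2L^d.$$

**Proof.** Drop the subscripts. Applying (12) in both charts shows that $z,\Gamma$ satisfy the hypothesis of Lemma 12, and that
$$z(T_ax)-z(T_bx)=\lambda\Gamma(x)+\tilde O(\kappa\Delta(x)),\qquad|z(T_ax)-z(x)|\lesssim\Gamma(x)+\kappa.\tag{13}$$
Let $A$ be a set on which $T_a=y$ and $T_b=y'$. By (11), $\int_A\sigma_a(\cdot,y')\gtrsim\mathsf m(A)^2|y-y'|^2$. Only $\lesssim1$ pairs $(y,y')$ occur in a unit ball, so $(\Delta^\sharp)^2\lesssim\Gamma^\sharp$.

Put $K_0=\kappa L^{d/2}\ge L$, $L'=cL/\lceil\log_2n\rceil$ and $I(t)=\int_{B(x_a,t)}\Gamma$. Fix $t\le5cL-L'$ and write $I'=I(t+L')$. Let $Z^2$ be the sum of $z(y)^2$ over the sites in $B(x_a,t+0.8L')$.

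Let $\theta$ be a $\tilde O(1/L)$-Lipschitz cutoff, equal to $1$ on $B(x_a,t+L'/3)$ and to $0$ outside $B(x_a,t+2L'/3)$. The mass constraints give
$$\int\big[(\theta z)\circ T_a-(\theta z)\circ T_b\big]=\Big(\frac1{1+\xi_a}-\frac1{1+\xi_b}\Big)\sum_y\theta(y)z(y)=\tilde O(Z).$$
Write the integrand as $\theta(T_ax)(z(T_ax)-z(T_bx))+(\theta(T_ax)-\theta(T_bx))z(T_bx)$. By (13) and Cauchy–Schwarz over unit balls,
$$I(t)\lesssim K_0\sqrt{I'}+\frac ZL\sqrt{I'}+Z\le\Big(K_0+\frac ZL\Big)\big(K_0+\sqrt{I'}\big).\tag{14}$$

To bound $Z$, tile chart $a$ by cubes of side $s=L/\log^An$, with $A\ge2$. On each cube, Poincaré's inequality at unit resolution bounds the variance of $z\circ T_a$ by $Cs^2$ times its mean squared oscillation on unit balls. Lemma 12 controls this oscillation. By (13) and Proposition 3, the mean of $z\circ T_a$ on the cube is $\lesssim s^{2-d/2}+\kappa+\bar\Gamma$, where $\bar\Gamma\lesssim1$ is the mean of $\Gamma$. Summing over the cubes gives $Z\lesssim s(K_0+\sqrt{I'})+L^{d/2}s^{2-d/2}$. Hence
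$$Z/L\lesssim(\log n)^{-A}\sqrt{I'}+(\log n)^{Ad}K_0.\tag{15}$$

The hidden factors do not depend on $A$. For $A$ large, (14) and (15) give $I(t)\le\frac12I(t+L')+\tilde O(K_0^2)$. Iterating from $4cL$ to $5cL$, and using $I(5cL)\lesssim L^d$, we get $I(4cL)\lesssim K_0^2$. The other two bounds follow from $(\Delta^\sharp)^2\lesssim\Gamma^\sharp$ and (15). ∎

From now on, $\Gamma(x)$, $\Delta(x)$ and $Z(x)$ denote the sums of $\Gamma_{ab}$, $\Delta_{ab}$ and $|z_{ab}|$ over the pairs with $x_a,x_b\in B(x,2cL)$. Summing Lemma 13 over the pairs gives
$$\int\Gamma+\int(\Delta^\sharp)^2+L^{-2}\sum_yZ(y)^2\lesssim\kappa^2n.\tag{16}$$

### B.4 Proof of (c)

For weights $w'$, put $e_a(x;w')=|x-T_ax|+w'(T_ax)-U_{w'}(x)\ge0$. We claim that
$$\sum_a\int_{B(x_a,3cL/2)}e_a(\cdot\,;w)\lesssim\kappa^2n.\tag{17}$$

Fix a site $y$, and let $x$ range over its cell in chart $a$. By (a), $e_a(x;w)$ is the maximum, over the sites $y'$ near $y$, of
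$$v(x)=|x-y|+w(y)-|x-y'|-w(y').$$
We have
$$w(y)-w(y')=\sum_b\chi_b(y)\big(w_b(y)-w_b(y')\big)+\sum_b\big(\chi_b(y)-\chi_b(y')\big)z_{ab}(y').$$
So (12) gives $v\le C\Gamma+t|y-y'|$ for some $t$ with $\kappa\le t\lesssim\kappa+Z(y')/L$. Consequently,
$$v_+\le2C\Gamma+2t|y-y'|\,1\{0<v\le2t|y-y'|\}.$$
By (11), the last term has integral $\lesssim t^2$. Summing and using (16) proves (17).

Given $x$, choose $a$ with $\chi_a(x)>0$ and put $y=T_ax$. Apply (12) in each chart $b$ with $y'=x$. This gives $|x-y|+w(y)=w(x)+\tilde O(\Gamma(x)+\kappa+Z(y)/L)$. Hence
$$|U_w-w|(x)\lesssim\big(e_a(x;w)+\Gamma(x)\big)+\big(\kappa+Z(T_ax)/L\big).$$
By (16) and (17), this is (c).

### B.5 The duality gap

Put $\omega_a=(1+\xi_a)\,\chi_a\circ T_a$ on chart $a$, and $\mathfrak r=\sum_a\omega_a-1$. For every function $\zeta$ on the sites, on or off $\Omega$,
$$\sum_a\int\omega_a\,\zeta\circ T_a=\sum_y\zeta(y).\tag{18}$$
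Since $\sum_a\chi_a=1$, on $\Omega$ we have $|\mathfrak r|\lesssim L^{-d/2}+\Delta/L$. By (16),
$$\|\mathfrak r\|_\infty\lesssim L^{-1},\qquad\|\mathfrak r^\sharp\|_2^2\lesssim\kappa^2n/L^2,\qquad\|\mathfrak r\|_2^2\le\|\mathfrak r\|_\infty\|\mathfrak r\|_1\lesssim\kappa^2n.\tag{19}$$
Off $\Omega$ we have $|\mathfrak r|\le Cn$, so that event is negligible in the expectations below.

Let $R_0\lesssim1$ be the bound for $|x-T_ax|$ on $\Omega$. Write $\operatorname{lip}\phi(x)$ for the Lipschitz constant of $\phi$ on $B(x,R_0)$.

**Lemma 14.** *There is a random variable $Y$ with $\mathbb EY^2\lesssim\kappa^2n$ such that, on $\Omega$, every Lipschitz $\phi$ with $\|\phi\|_\infty\lesssim1/\varepsilon$ satisfies*
$$\Big|\int\phi\,\mathfrak r\Big|\lesssim Y\|\operatorname{lip}\phi\|_2+\kappa^2n.$$

**Proof.** The manifold has boundedly many components. By (18), the means of $\phi$ on the components contribute $\lesssim\sqrt n/\varepsilon\le\kappa^2n$. We may therefore assume that these means vanish.

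*The mean of $\mathfrak r$.* For a deterministic $\phi$, (18) gives
$$\int\phi\,\mathbb E\mathfrak r=\mathbb E\sum_a\int\omega_a(\phi-\phi\circ T_a).$$
Given $\xi_a$, and for $x$ uniform in the cube, the pair $(x,T_ax)$ is exchangeable. This follows from the invariance of the torus problem under translations and under $x\mapsto-x$. Thus
$$\int\phi\,\mathbb E\mathfrak r=\frac12\,\mathbb E\sum_a(1+\xi_a)\int(\chi_a\circ T_a-\chi_a)(\phi-\phi\circ T_a).$$
The sum over $a$ would vanish pointwise if all the $T_ax$ were equal and all the $\xi_a$ were zero. On $\Omega$, the summed integrand is therefore $\lesssim L^{-1}(\Delta+L^{-d/2})\operatorname{lip}\phi$. Since $\|\Delta\|_2^2\lesssim\|\Delta\|_1\lesssim\kappa n$ and $L^{-2}\le\kappa$, we obtain
$$\Big|\int\phi\,\mathbb E\mathfrak r\Big|\lesssim\kappa\sqrt n\,\|\operatorname{lip}\phi\|_2+1.$$
This inequality is deterministic, so it holds for all $\phi$ at once.

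*The fluctuation $\tilde{\mathfrak r}=\mathfrak r-\mathbb E\mathfrak r$.* Cover $\mathsf M$ by boundedly many graph charts of diameter of order $1/\varepsilon$, with a partition of unity. Use Poincaré's inequality on each component, and the Newtonian kernel in each chart. This gives
$$\Big|\int\phi\,\tilde{\mathfrak r}\Big|^2\le C\|\nabla\phi\|_2^2\sum_{\text{charts}}\iint\tilde{\mathfrak r}(x)\tilde{\mathfrak r}(x')|x-x'|^{2-d},$$
with distances taken in the chart. It remains to bound the expectation of the double integrals.

The variable $\mathfrak r(x)$ depends only on the sites in $B(x,C_0L)$. For any function $g$,
$$\iint_{|x-x'|\le2C_0L}|g(x)g(x')|\,|x-x'|^{2-d}\le C\|g\|_2^2+CL^2\|g^\sharp\|_2^2.$$
By (19), these pairs contribute $\lesssim\kappa^2n$.

For the other pairs, $\mathfrak r(x)$ and $\mathfrak r(x')$ depend on the restrictions of the sample to two disjoint sets. Each set has probability at most $CL^d/n=CL^{-d}$. For one sample point, the maximal correlation between the two restrictions is at most $CL^{-d}$, by Cauchy–Schwarz. Maximal correlation is unchanged by taking i.i.d. copies (Witsenhausen, 1975). The covariance is thus $\lesssim L^{-d-2}$, and these pairs contribute $\lesssim L^{-d-2}n\varepsilon^{-2}=L^{2-d}n\le\kappa^2n$. ∎

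Normalize $w^\star$ to vanish at some site, and put
$$\zeta=w^\star-w,\qquad V=U_{w^\star}-U_w,\qquad E=\sum_a\int\omega_a\,e_a(\cdot\,;w^\star).$$
We have $V=\zeta\circ T_a+e_a(\cdot\,;w)-e_a(\cdot\,;w^\star)$. So (17) and (18) give
$$n\Xi=D(w^\star)-D(w)\le\tilde O(\kappa^2n)-E-\int V\mathfrak r.\tag{20}$$

Let $o(x)$ be the oscillation of $\zeta$ on $B(x,R)$, with $R=3R_0+3$. For each $x$, some $\omega_a$ is bounded below near $x$. By (12), Lemma 12 applies to $w'-w_a$ with $\Gamma=e_a(\cdot\,;w')$, both for $w'=w$ and for $w'=w^\star$. Hence $\|o\|_2^2\lesssim\kappa^2n+E$.

Extend $\zeta$ to $\mathsf M$ by its value at the nearest site. Let $\phi(x)$ be the average of this extension with weight $(1-|x-\cdot|)_+$. Then $\operatorname{lip}\phi\le Co$ and $|V-\phi|\le o+e_a(\cdot\,;w)+e_a(\cdot\,;w^\star)$. By (19) and Lemma 14,
$$\Big|\int V\mathfrak r\Big|\lesssim(Y+\kappa\sqrt n)\sqrt{\kappa^2n+E}+E/L+\kappa^2n.$$
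Inserting this in (20) and absorbing $E$ gives $n\Xi\lesssim\kappa^2n+Y^2$. This completes the proof of Proposition 4. ∎

## Appendix C. Proof of the growth inequality (Theorem 5)

Let $\mathcal M,\mathcal M^\star$ be the supports of $\mu,\mu^\star$, and put $\delta=W_1(\mu,\mu^\star)$. We use two elementary facts (Stéphanovitch, 2024, Appendices A and B). The Hausdorff distance between the supports is at most $C\delta^{1/(d+1)}$. Also, $\mathcal M^\star$ has reach at least $1/(2K)$, so that
$$\operatorname{dist}(y-x,\mathcal T_x\mathcal M^\star)\le K|y-x|^2\qquad(x,y\in\mathcal M^\star).\tag{21}$$

Off $\Omega$, we take $E_n=4K$. On $\Omega$, we have $W_1(\mu^\star,\mu_n)\le\tilde O(\varepsilon)+\varepsilon\Xi$. If $\delta\ge c$, the triangle inequality then bounds the excess loss below by $\delta/2-2\varepsilon\Xi$, which suffices. So assume that $\Omega$ holds and that $\delta$ is smaller than a small constant.

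### C.1 Projection on the true manifold

Let $\nu$ be the image of $\mu$ under the nearest-point projection on $\mathcal M^\star$. Then $W_1(\nu,\mu^\star)\le2\delta$.

**Lemma 15.** *The density $F=d\nu/d\mu^\star$ is bounded by $C$. It can be written $F=1+F_1+F_2$, with $\|F_1\|_{C^\beta}\le C$ and $\int|F_2|\,d\mu^\star\le C\delta$. Moreover, $\int(F-1)^2d\mu^\star\le C\delta$.*

**Proof.** The manifolds are close and have bounded curvature, so their tangent spaces at close points are close. In a cylinder of fixed small size, $\mathcal M^\star$ and $\mathcal M$ are therefore graphs of maps $A,B$ over the same plane, with bounded $C^{\beta+1}$ norms and small gradients. Let $p_\star,p_\mu$ be the densities in these coordinates.

The point $(y,B(y))$ projects to $(y',A(y'))$ exactly when
$$y-y'+\nabla A(y')^\top\big(B(y)-A(y')\big)=0.$$
By contraction, this determines $y$ from $y'$. If $g$ is the distance between the two points, then $|y-y'|\le g$. Differentiating the equation, and using that $p_\mu$ and $\nabla B$ are Lipschitz, we find
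$$F(y')=\frac{p_\mu\det(I+\nabla A^\top\nabla A)}{p_\star\det(I+\nabla A^\top\nabla B)}(y')+O(g).$$
The first term is bounded in $C^\beta$, and $\int g\,d\mu\le\delta$. A partition of unity gives the decomposition. Finally, $\int(F-1)^2d\mu^\star=\int(F_1+F_2)\,d(\nu-\mu^\star)\le C\delta$, since $F_1$ is Lipschitz. ∎

Put $\bar\delta=\delta/\varepsilon$ and $\kappa_\star=\delta_n/\varepsilon\ge\kappa$. We use the same symbols for objects before and after dilation.

**Lemma 16.** *We have $|\int U_w\,d(\nu-\mu^\star)|\lesssim\kappa_\star\bar\delta+\kappa_\star^2$.*

**Proof.** By Proposition 4(a), (c) and Lemma 15, the integral equals $\int wF_1\,d\mu^\star+\tilde O(\kappa^2+\delta)$.

Localize $F_1$ to fixed graph charts, and expand $F_1p_\star$ in smooth compactly supported wavelets, normalized in $L^\infty$. Their coefficients at scale $s$ satisfy
$$s^d\sum|\text{coefficients}|\le C(s^\beta\wedge\delta/s).$$
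The first bound is the $C^\beta$ regularity. The second follows by testing $\nu-\mu^\star$ against a signed sum of wavelets.

The scales $s<\varepsilon$ contribute $\lesssim\varepsilon^\beta\le\kappa^2$. We prescribe the wavelets of the other scales, divided by $p_\star$, in Proposition 4(b). Scale $s$ then contributes
$$\lesssim\Big(\frac\varepsilon{s\wedge\sqrt\varepsilon}\Big)^{d/2-2}(s^\beta\wedge\delta/s).$$
Let $h=n^{-1/(2\beta+d)}$, so that $(\varepsilon/h)^{d/2-1}=h^{\beta+1}/\varepsilon\le\kappa_\star$.

- For $s\ge\sqrt\varepsilon$, this expression is at most $\varepsilon\bar\delta$.
- For $h\le s\le\sqrt\varepsilon$, it is at most $\kappa_\star\bar\delta$.
- For $\varepsilon\le s\le h\wedge\sqrt\varepsilon$, it is at most $\varepsilon^\beta\vee(h^{\beta+1}/\varepsilon)^2\le\kappa_\star^2$.

There are $O(\log n)$ such scales. ∎

### C.2 Tilting the discriminator

Work in dilated space. Let $\phi$ be $1$-Lipschitz on $\mathbb R^p$, with $\int\phi\,d(\mu-\mu^\star)=\bar\delta$. For $|t|\le1/4$, put $U^t=U_{w+t\phi}$. Let $\bar Tx$ be a minimizing site for $U_w(x)$.

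*On the manifold.* By Proposition 4(a), the minimizing sites for $U^t(x)$ are near $x$. If a site $y'$ replaces $y=\bar Tx$, then
$$0\le|x-y'|+w(y')-|x-y|-w(y)\le|t|\,|y-y'|,$$
and the replacement lowers the value by at most $|t||y-y'|$. Summing (11) over the near pairs gives
$$\int\big|U^t-U_w-t\,\phi\circ\bar T\big|\,d\mu^\star\lesssim t^2+\kappa^2.\tag{22}$$
The same holds for $\nu$, since $F\le C$. Now let $t\ge0$. Applying (22) to the inequality $D(w-t\phi)\le\max D$ gives
$$t\Big(\int\phi\circ\bar T\,d\mu^\star-\int\phi\,d\mu_n\Big)\ge-\Xi-\tilde O(t^2+\kappa^2).\tag{23}$$

*Off the manifold.* Let $z$ be in the support of $\mu$, with projection $x$, and put $g=|z-x|$. For a site $y$, put $\ell=|x-y|$. By (21), $|z-y|^2\ge g^2+(1-2K\varepsilon g)\ell^2$. Hence, for $a\in[0,1]$,
$$|z-y|\ge\ell+ag-\theta\ell,\qquad\theta=a^2+2K\varepsilon g.$$
By Proposition 4(a), there is $R\lesssim1$ with $\ell+w(y)+t\phi(y)\ge U^t(x)+(\ell/2-R)_+$. If $\theta\le1/2$, these two bounds give $U^t(z)\ge U^t(x)+ag-2R\theta$. Take $a=t+4KR\varepsilon$. Then $\theta\le1/2$, because $\varepsilon g$ is small, and
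$$U^t(z)\ge U^t(x)+tg-\tilde O(t^2+\varepsilon^2).\tag{24}$$

### C.3 Conclusion

The function $U^t$ is $1$-Lipschitz, and is at most $w+t\phi$ on the sites. With $W_1$ measured in the original units,
$$\varepsilon^{-1}W_1(\mu,\mu_n)\ge\int U^t\,d\mu-\int(w+t\phi)\,d\mu_n.$$
Insert (22), (23) and (24), and recall that $D(w)/n=\varepsilon^{-1}W_1(\mu^\star,\mu_n)-\Xi$. This gives
$$\frac{W_1(\mu,\mu_n)-W_1(\mu^\star,\mu_n)}\varepsilon\ge\int\big(U_w+t\,\phi\circ\bar T\big)\,d(\nu-\mu^\star)+t\int g\,d\mu-2\Xi-\tilde O(t^2+\kappa^2).$$

By Lemma 15, replacing $\phi\circ\bar T$ by $\phi$ costs $\lesssim t\sqrt\delta\le t^2+\varepsilon\bar\delta$. Since $\phi$ is $1$-Lipschitz, $\int\phi\,d(\nu-\mu^\star)+\int g\,d\mu\ge\bar\delta$. With Lemma 16, the right side is therefore at least
$$t\bar\delta-2\Xi-A\big(t^2+\kappa_\star\bar\delta+\kappa_\star^2\big)$$
for some deterministic $A$ with $1\le A\lesssim1$.

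Choose $t=(1\wedge\bar\delta)/(4A)$. As $\kappa_\star$ is a negative power of $n$, we have $A\kappa_\star\bar\delta\le(\bar\delta\wedge\bar\delta^2)/(16A)+4A^3\kappa_\star^2$. We conclude that
$$\frac{W_1(\mu,\mu_n)-W_1(\mu^\star,\mu_n)}\varepsilon\ge\frac{\bar\delta\wedge\bar\delta^2}{8A}-2\Xi-5A^3\kappa_\star^2.$$
Take $E_n=\varepsilon(2\Xi+5A^3\kappa_\star^2)$ on $\Omega$. This variable does not depend on $\mu$, and Proposition 4 gives $\mathbb EE_n\lesssim\delta_n^2/\varepsilon$. ∎
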